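# OSCILLATION AND RECURRENCE IN THE STRONG LAW OF LARGE NUMBERS FOR U-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost-sure behavior of a U-statistic of i.i.d. observations is classified for every order and every measurable kernel, with no moment assumption. Unless the kernel is almost surely constant, the statistic tends to $+\infty$, tends to $-\infty$, is unbounded in both directions, or converges to a finite limit which it crosses infinitely often. This extends theorems of Kesten and of Chung and Fuchs on random walks, and it holds for all exchangeable arrays. In particular, a nonconstant symmetric estimator which is unbiased for all finitely supported distributions cannot converge to a finite limit from one side. Recurrence, unlike oscillation, depends on moments. A nondegenerate U-statistic $U_n$ with mean $\theta$ satisfies $\liminf n|U_n-\theta|<\infty$ almost surely if its kernel has a finite moment of order $4/3$. For every order greater than one, the exponent $4/3$ cannot be lowered.

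*Key words and phrases.* U-statistics, one-sided strong laws, Chung–Fuchs theorem, Kesten's trichotomy, exchangeable arrays.

## 0. Introduction

Two classical theorems describe the averages $S_n/n$ of a nondegenerate random walk. If the steps have a finite mean $\mu$, then $S_n-n\mu$ is recurrent [Chung and Fuchs (1951)], so $S_n/n$ crosses its limit infinitely often. If the steps are not integrable, then $S_n/n$ tends to $+\infty$, tends to $-\infty$, or is unbounded in both directions [Kesten (1970); see also Erickson (1973)].

Gilat and Hill (1992) showed that the crossings can be removed by weighting the observations according to their ranks. Their estimator can be written as
$$\frac{S_n}{n}+\frac1{2n^{\alpha}}\sum_{i<j\le n}|X_i-X_j| .$$
If a moment of order greater than one is finite and $\alpha>2$ is close enough to 2, it converges to $\mu$ eventually from above. It is symmetric in the observations, but biased. This raises the question whether some parameter, under some distribution, has a symmetric *unbiased* estimator which converges from one side. By a theorem of Halmos (1946), that is a question about U-statistics. More broadly, it asks how much of the two classical theorems survives when the statistic is not a sum of independent terms.

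The first purpose of this paper is to show that Kesten's alternatives and the crossing property hold for every U-statistic (Theorem 2.1). Thus a finite lower limit already forces a strong law, and that strong law is never one-sided. The second purpose is to settle the moment condition for recurrence of nondegenerate U-statistics. A moment of order $4/3$ suffices (Theorem 3.1), and no smaller moment does (Theorem 4.1). In particular, the crossing property cannot be deduced from recurrence, as it is for random walks.

The strong law for integrable kernels is due to Hoeffding (1961). Giné and Zinn (1992) and Latała and Zinn (2000) studied strong laws beyond the natural moment conditions, which are not necessary for orders greater than one. For square-integrable kernels, the crossing property follows from the limit theorem of Rubin and Vitale (1980) and the Hewitt–Savage law. Without second moments there need not be a limit distribution, and a different argument is required. For ergodic averages, weak sign changes were established by Halász (1976); see also Mondal, Rosenblatt and Wierdl (2024). Those proofs use the additivity of ergodic sums, which U-statistics lack. The exponent $4/3$ is known from the central limit theorem for U-statistics with a square-integrable linear part [Korolyuk and Borovskich (1994)]. Here the linear part may have infinite variance and need not lie in any domain of attraction.

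Section 1 proves an inequality for finite populations, and Section 2 derives the classification from it. Section 3 contains the recurrence theorem and Section 4 the counterexample.

Throughout, $X_1,X_2,\dots$ are i.i.d. with distribution $F$, and $h$ is a symmetric measurable real function of $m$ variables. Write $[n]=\{1,\dots,n\}$, $X_I=(X_i)_{i\in I}$ and
$$U_n=\binom nm^{-1}\sum_{I\subset[n],\,|I|=m}h(X_I),\qquad n\ge m .$$
The letters $c$ and $C$ denote positive constants which may change from line to line.

## 1. A one-sided inequality for finite populations

Let a real number $y_I$ be given for each $m$-element subset $I$ of $[N]$. Arrange $[N]$ in uniformly random order, and let $u_n$ be the average of $y_I$ over the $m$-subsets of the first $n$ elements. The next theorem says that if $u_n$ is likely to move at all, then it is likely to move down by a comparable amount. The constants do not depend on the population.

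**THEOREM 1.1.** *For each $m\ge1$ and $\alpha\in(0,1)$ there are $c\in(0,1)$ and $n_*\ge 8m$ such that, whenever $n_*\le n_0\le N$ and $\Lambda>0$,*
$$P\Big(\max_{n_0\le n\le N}|u_n-u_N|\ge\Lambda\Big)\ge\alpha\quad\text{implies}\quad P\Big(\min_{n_0/8\le n\le N}(u_n-u_N)\le-c\Lambda\Big)\ge c .$$

Two known inequalities will be used. If $d$ is a polynomial of degree at most $m$ in independent fair coin tosses, then
$$Ed^4\le 9^m(Ed^2)^2 \tag{1}$$
[Bonami (1970)]. If $d_j$ are martingale differences with conditional variances $w_j^2$, then
$$E\Big(\sum d_j\Big)^4\le C\Big[E\Big(\sum w_j^2\Big)^2+\sum Ed_j^4\Big] \tag{2}$$
with an absolute constant $C$ [Burkholder (1973)].

**PROOF OF THEOREM 1.1.** Subtracting a constant, assume $u_N=0$. Generate the order by independent labels $\xi_1,\dots,\xi_N$, uniform on $(0,1)$, and let $\nu(t)$ count the labels below $t$. Put
$$M_t=t^{-m}\binom Nm^{-1}\sum_I y_I\prod_{i\in I}1(\xi_i<t),\qquad \rho_t=t^{-m}\binom Nm^{-1}\binom{\nu(t)}m .$$
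Then $M_t=\rho_tu_{\nu(t)}$ when $\nu(t)\ge m$. As $t$ decreases from 1 and the labels in $[t,1)$ are revealed, $M_t$ is a martingale starting at 0.

Choose $t_0=2^{-J}$ with $n_0/4<Nt_0\le n_0/2$. The martingale $\nu(t)/(Nt)$ has variance at most $4/n_0$ at $t_0$. By Doob's inequality, the event
$$\Gamma=\{\tfrac12\le\rho_t\le2\text{ for all }t\in[t_0,1],\ \ n_0/8\le\nu(t_0)\le n_0\}$$
has probability tending to 1 as $n_0\to\infty$, uniformly in $N$. For large $n_*$, the hypothesis therefore gives
$$P\Big(\sup_{t\ge t_0}|M_t|\ge\Lambda/2\Big)\ge\alpha/2. \tag{3}$$

For $1\le j\le J$, let $d_j=M_{2^{-j}}-M_{2^{1-j}}$ and let $w_j^2$ be its conditional variance. Each label below $2^{1-j}$ is independently below $2^{-j}$ with probability $\frac12$. By (1), the conditional fourth moment of $d_j$ is at most $9^mw_j^4$.

Set $s=\Lambda\sqrt\alpha/4$. Let $\sigma$ be the first $j\le J$ with $w_1^2+\dots+w_j^2\ge s^2$, and let $\sigma=\infty$ if there is none. The martingale $M$, stopped at the beginning of step $\sigma$ or at $t_0$, has second moment at most $s^2$. Hence
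$$P\Big(\sup_{t\ge t_0}|M_t|\ge\Lambda/2,\ \sigma=\infty\Big)\le4s^2/\Lambda^2=\alpha/4,$$
and (3) yields $P(\sigma<\infty)\ge\alpha/4$.

Put $a_j=1$ for $j<\sigma$ and $a_j=0$ for $j>\sigma$. If $\sigma<\infty$, choose $a_\sigma\in(0,1]$ so that $\sum a_j^2w_j^2=s^2$. These coefficients are predictable, so by (2) the variable $Z=s^{-1}\sum a_jd_j$ satisfies
$$EZ=0,\qquad \alpha/4\le EZ^2\le1,\qquad EZ^4\le C(1+9^m).$$
Since $EZ^2\le(E|Z|)^{2/3}(EZ^4)^{1/3}$, there is $c_1=c_1(m,\alpha)>0$ with $EZ^-=\frac12E|Z|\ge2c_1$. Also $EZ^-\le c_1+P(Z\le-c_1)^{1/2}$, and so $P(Z\le-c_1)\ge c_1^2$.

Now $sZ$ is a convex combination of at most two of the values $M_{2^{-j}}$, $0\le j\le J$. On $\Gamma\cap\{Z\le-c_1\}$, therefore, $u_n\le-c_1s/2$ for some $n\ge n_0/8$. For large $n_*$ this event has probability at least $c_1^2/2$. □

**REMARK.** Using comparable conditional moments to obtain local results about martingales is an idea of Gundy (1967) and Burkholder and Gundy (1970). It applies here because deleting half of a sample at random produces such increments, however heavy the tails of the kernel may be.

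## 2. A classification of U-statistics without moment assumptions

**DEFINITION.** A family $(Y_I)$ of real random variables, indexed by the $m$-subsets of the positive integers, is an *exchangeable array* if its law is unchanged by finite permutations of the integers. Its averages are $U_n=\binom nm^{-1}\sum_{I\subset[n]}Y_I$.

U-statistics correspond to $Y_I=h(X_I)$.

**THEOREM 2.1.** *For every exchangeable array, almost surely exactly one of the following holds:*

(i) *all the $Y_I$ are equal;*

(ii) *$U_n$ converges to a finite limit $\theta$, and each of the strict inequalities $U_n<\theta$ and $U_n>\theta$ holds infinitely often;*

(iii) *$U_n\to+\infty$ or $U_n\to-\infty$;*

(iv) *$\liminf U_n=-\infty$ and $\limsup U_n=+\infty$.*

*For a U-statistic, the alternative and the limit are nonrandom. In particular, if $h$ is integrable and not almost surely constant, then* (ii) *holds with $\theta=Eh$.*

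**PROOF.** By ergodic decomposition, assume that every event invariant under finite permutations has probability 0 or 1. For U-statistics this already holds by the Hewitt–Savage law. The upper and lower limits of $U_n$ are then constants. If both are infinite, (iii) or (iv) holds. Otherwise, after a change of sign and subtraction of a constant, assume
$$\liminf U_n=0\quad\text{a.s.} \tag{4}$$

The main step is to show that for each $\alpha\in(0,1)$ there is $c'>0$ such that, for all large $n_0$ and all $\Lambda>0$,
$$P\Big(\sup_{n\ge n_0}|U_n|>2\Lambda\Big)>\alpha\quad\text{implies}\quad P\Big(\inf_{n\ge n_0/8}U_n\le-c'\Lambda\Big)\ge c'. \tag{5}$$
Let $c$ and $n_*$ be given by Theorem 1.1 for $\alpha/4$, and let $n_0\ge n_*$. Choose $n_1$ so that $P(\max_{n_0\le n\le n_1}|U_n|>2\Lambda)>\alpha$. By (4), choose $n_2$ so that, with probability at least $1-\alpha/2$, some $n\in[n_1,n_2]$ has $|U_n|\le c\Lambda/2$. Let $\tau$ be the *last* such $n$, when there is one.

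Let $\pi_N$ and $\pi'_N$ be the two probabilities in Theorem 1.1, computed for the population $(Y_I:I\subset[N])$. The event $\{\tau=N\}$ depends only on $U_N,\dots,U_{n_2}$, so it is invariant under permutations of $[N]$. Exchangeability gives
$$E[\pi_N;\tau=N]=P\Big(\max_{n_0\le n\le N}|U_n-U_N|\ge\Lambda,\ \tau=N\Big),$$
and the corresponding identity for $\pi_N'$. The right sides sum to at least $\alpha/2$. Thus, with probability at least $\alpha/4$, $\tau$ exists and $\pi_\tau\ge\alpha/4$, in which case $\pi'_\tau\ge c$. Consequently, with probability at least $c\alpha/4$, some $n\ge n_0/8$ has
$$U_n\le U_\tau-c\Lambda\le-c\Lambda/2 .$$
This proves (5).

Suppose $\limsup U_n>0$. Then a single $\Lambda>0$ satisfies the hypothesis of (5), with $\alpha=\frac12$, for every $n_0$. It follows that $P(\liminf U_n\le-c'\Lambda)\ge c'$, contrary to (4). Hence $U_n\to0$ almost surely.

If $\beta=P(Y_I\ne0)$ is zero, (i) holds, so suppose $\beta>0$. Write $T(A)=\sum_{I\subset A}Y_I$. For an $m$-set $I$ disjoint from $[n_0]$, inclusion–exclusion gives
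$$Y_I=\sum_{J\subset I}(-1)^{m-|J|}\,T([n_0]\cup J).$$
Each term is distributed as a nonzero multiple of some $U_n$ with $n\ge n_0$. Therefore $P(\sup_{n\ge n_0}|U_n|>0)\ge2^{-m}\beta$. For every large $n_0$, some $\Lambda>0$ now satisfies the hypothesis of (5) with $\alpha=2^{-m-1}\beta$. Thus $P(U_n<0\text{ infinitely often})\ge c'$, and this probability must be 1. The same argument for $(-Y_I)$ completes (ii).

The last assertion follows from Hoeffding's strong law, which states that $U_n\to Eh$ almost surely for integrable $h$. □

**COROLLARY 2.2.** *Let $T_n$, $n\ge m$, be symmetric measurable functions of $n$ real observations. Suppose that under every finitely supported distribution their expectation does not depend on $n$. Let $F$ be any distribution under which $T_m$ is not almost surely constant. Then the probability that $T_n$ converges to a finite limit eventually from above, or eventually from below, is zero.*

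**PROOF.** A symmetric function whose expectation vanishes under every finitely supported distribution is identically zero [Halmos (1946)]. Hence $T_n$ is the U-statistic with kernel $T_m$, and Theorem 2.1 applies. □

**REMARK.** The bias of the Gilat–Hill estimator is thus unavoidable for any symmetric, distribution-free, one-sided procedure, whatever parameter it estimates.

## 3. A recurrence theorem for U-statistics

Let $h$ be integrable with mean $\theta$. Put
$$f(x)=m\,[Eh(x,X_2,\dots,X_m)-\theta],\qquad R_n=n(U_n-\theta).$$
The U-statistic is *nondegenerate* if $f(X_1)$ is not almost surely zero. For $m=1$, $R_n$ is the centered random walk.

**DEFINITION.** The U-statistic is *recurrent* if $\liminf|R_n|<\infty$ almost surely.

By the Hewitt–Savage law, the only alternative is that $|R_n|\to\infty$ almost surely. One cannot require the lower limit to be zero, even for bounded kernels. For fair signs and $h(x,y)=(x+y+xy)/2$, it equals $\frac12$.

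**THEOREM 3.1.** *Every nondegenerate U-statistic with $E|h|^{4/3}<\infty$ is recurrent.*

The proof compares the occupation measure of $R_n$ with that of the walk $S_n=\sum_{j\le n}f(X_j)$. Hoeffding's decomposition reads
$$R_n=S_n+W_n,\qquad W_n=\sum_{r=2}^ma_r(n)G_r(n),$$
where
$$a_r(n)=n\binom mr\Big/\binom nr,\qquad G_r(n)=\sum_{I\subset[n],\,|I|=r}h_r(X_I).$$
The kernels $h_r\in L^{4/3}$ are symmetric and *canonical*, meaning that they integrate to zero in each variable. The coefficient $a_r(j)$ and its first and second differences are $O(j^{1-r})$, $O(j^{-r})$ and $O(j^{-r-1})$, respectively. Define
$$H_r(j,x)=\sum_{I\subset[j],\,|I|=r-1}h_r(X_I,x),\qquad b_j=\sum_{r=2}^m\big(a_r(j+1)-a_r(j)\big)G_r(j),$$
$$\psi_j(x)=b_j+\sum_{r=2}^ma_r(j+1)H_r(j,x).$$
The random function $\psi_j$ depends only on $X_1,\dots,X_j$, and
$$R_{j+1}-R_j=(f+\psi_j)(X_{j+1}),\qquad \int\psi_j\,dF=b_j .$$

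Below, $\|\cdot\|$ is the norm of $L^{4/3}(F)$. Martingale differences satisfy
$$E\Big|\sum d_j\Big|^{4/3}\le2\sum E|d_j|^{4/3} \tag{6}$$
[von Bahr and Esseen (1965)].

**LEMMA 3.2.** *Suppose $E|h|^{4/3}<\infty$.*

(i) *$E|W_n|=o(n^{1/2})$. Moreover, there are $\varepsilon_n\to0$ such that, with probability tending to 1, all $j\ge n$ satisfy*
$$\|\psi_j\|\le\varepsilon_nn^{-1/4},\qquad|b_j|\le\varepsilon_nn^{-1/2}. \tag{7}$$

(ii) *For each $K\ge1$ there is a bounded sequence $\eta(\ell)\to0$ such that, for $j\ge n\ge m$, $1\le\ell\le Kn$ and $0\le l\le\ell$,*
$$\big(E\|\psi_{j+l}-\psi_j\|^{4/3}\big)^{3/4}\le\eta(\ell)\frac{\ell^{3/4}}n,\qquad E|b_{j+l}-b_j|\le\eta(\ell)\frac{\ell^{1/2}}n .$$

**PROOF.** Consider a sum of $h_r(X_I)$ over at most $M$ distinct sets $I$. Group the sets by their largest element, apply (6), and use induction on $r$. This bounds the $L^{4/3}$ norm of the sum by $CM^{3/4}$ times the norm of $h_r$. For a bounded canonical kernel the terms are orthogonal, so the norm is $O(M^{1/2})$. Bounded canonical kernels are dense among canonical kernels. Hence there is a bounded nonincreasing function $\omega$ on $(0,\infty)$, tending to 0, such that every such sum has norm at most
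$$\omega(M)M^{3/4}. \tag{8}$$
This also applies to $H_r$, with $x$ regarded as one more independent observation.

The bound on $W_n$ follows at once. The sequences $\|H_r(j,\cdot)\|$ and $|G_r(j)|$ are submartingales. Doob's inequality and (8), summed over the dyadic blocks beyond $n$, give
$$E\sup_{j\ge n}\|\psi_j\|=o(n^{-1/4}),\qquad E\sup_{j\ge n}|b_j|=o(n^{-1/2}).$$
This proves (i).

For (ii), let constants depend on $K$. From $j$ to $j+l$, the sum $H_r$ acquires at most $C\ell j^{r-2}$ terms, and $G_r$ at most $C\ell j^{r-1}$. Counting also the changes of the coefficients, (8) bounds the norms of the increments of $\psi_j-b_j$ and of $b_j$ by
$$C\big[\omega(\ell)\ell^{3/4}j^{-1}+\omega(j)\ell j^{-5/4}\big]\quad\text{and}\quad C\big[\omega(\ell)\ell^{3/4}j^{-5/4}+\omega(j)\ell j^{-3/2}\big],$$
respectively. Since $j\ge n\ge\ell/K$, one may take $\eta(\ell)=C\omega(\ell/K)$. □

**LEMMA 3.3.** *If $V$ and $D$ are real random variables, $E|D|^{4/3}<\infty$ and $\chi=Ee^{iV}$, then*
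$$|Ee^{i(V+D)}-\chi|\le|ED|+2E|D|^{4/3}+2(1-|\chi|)^{1/4}\big(E|D|^{4/3}\big)^{3/4}.$$

**PROOF.** The difference equals $\chi E(e^{iD}-1)+E[(e^{iV}-\chi)(e^{iD}-1)]$. For the first term, use $|e^{iD}-1-iD|\le2|D|^{4/3}$. For the second, use Hölder's inequality and $E|e^{iV}-\chi|^4\le8(1-|\chi|)$. □

**PROOF OF THEOREM 3.1.**

STEP 1. *Choice of a time scale.* Let $\varphi$ be the characteristic function of $f(X_1)$. This variable is nonconstant, centered and in $L^{4/3}$. So there is $\lambda_0>0$ such that
$$1-|\varphi(\lambda)|\ge c\lambda^2,\qquad|1-\varphi(\lambda)|\le C|\lambda|^{4/3}\qquad(|\lambda|\le\lambda_0). \tag{9}$$
Put $\mu(d\lambda)=\lambda_0^{-1}(1-|\lambda|/\lambda_0)^+d\lambda$ and
$$k(x)=\int e^{i\lambda x}\,d\mu=\Big(\frac{\sin(\lambda_0x/2)}{\lambda_0x/2}\Big)^2 .$$
In this proof $M,M',N,n$ and $K$ are powers of 2 greater than 1. With $z_M=1-1/M$, define
$$v_M(x)=\sum_{l\ge0}z_M^l\,Ek(x+S_l)=\int\frac{e^{i\lambda x}\,d\mu}{1-z_M\varphi},\qquad g_M=v_M(0),\qquad\gamma_M=\int\frac{d\mu}{|1-z_M\varphi|}.$$
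Thus $0\le v_M\le\gamma_M$. Because $\operatorname{Re}(1-\varphi)\ge0$,
$$\tfrac14\Big(\frac1M+|1-\varphi|\Big)\le|1-z_M\varphi|\le\frac1M+|1-\varphi|,\qquad\operatorname{Re}\frac1{1-z_M\varphi}\ge\frac{1}{M|1-z_M\varphi|^2}. \tag{10}$$
Integrating over $|\lambda|\le M^{-3/4}$ gives $g_M\ge cM^{1/4}$.

For each $\lambda$, there is $M'\le M$ with $1/M'$ comparable to $1/M+|1-\varphi|$. By (10), $|1-z_M\varphi|^{-1}\le C\operatorname{Re}(1-z_{M'}\varphi)^{-1}$. It follows that $\gamma_M\le C\sum_{M'\le M}g_{M'}$.

The sequence $g_M/M^{1/8}$ is unbounded. From now on, $N$ tends to infinity through the indices at which it reaches a new maximum. For these $N$,
$$g_M\le\gamma_M\le C(M/N)^{1/8}g_N\qquad(M\le N). \tag{11}$$

Put $n=N/K$. Since $z_n^l\ge\frac14$ for $l\le n$,
$$Ev_N(S_n)\ge g_N-\sum_{l<n}Ek(S_l)\ge g_N-4g_n .$$
Splitting the integral for $v_N$ at $|\lambda|=n^{-1/2}$ and using (9) and (10) gives
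$$E|v_N(R_n)-v_N(S_n)|\le n^{-1/2}E|W_n|\,\gamma_N+C\gamma_n .$$
By (11) and Lemma 3.2(i), $K$ can be fixed so large that, for large $N$,
$$Ev_N(R_n)\ge g_N/2. \tag{12}$$
Constants may now depend on $K$. Write $z=z_N$.

STEP 2. *Comparison with the walk.* Let $\tau\ge n$ be a stopping time, possibly infinite, such that (7) holds for $n\le j<\tau$. For $|\lambda|\le\lambda_0$, set
$$\varphi_j=\int e^{i\lambda(f+\psi_j)}dF,\qquad\delta_j=\varphi_j-\varphi,\qquad\Delta(\lambda)=\sum_{j\ge n}z^{j-n}E\big[e^{i\lambda R_j}\delta_j;\ j<\tau\big].$$
The claim is that, uniformly in $\tau$,
$$\int\frac{|\Delta|\,d\mu}{|1-z\varphi|}=o(g_N). \tag{13}$$

Fix $\lambda$, and let $\ell$ be the integer part of $1/(1-z|\varphi|)$. Then
$$1\le\ell\le Kn,\qquad\frac1{2\ell}\le1-z|\varphi|\le\frac1\ell,\qquad|\lambda|\le C\ell^{-1/2}. \tag{14}$$
For $n\le j<\tau$, (7) gives $|\lambda b_j|\le C\varepsilon_n/\ell$ and $\|\lambda\psi_j\|\le C\varepsilon_n\ell^{-3/4}$. By Lemma 3.3, for large $N$,
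$$|\delta_j|\le C\varepsilon_n/\ell\le1/(4\ell). \tag{15}$$
On the disc $|\delta|\le1/(4\ell)$ one has $|z(\varphi+\delta)|^\ell\le e^{-1/4}$. Hence
$$\Phi(\delta)=\frac{\delta}{1-z^\ell(\varphi+\delta)^\ell}$$
is Lipschitz there with an absolute constant, and $\Phi(0)=0$.

Now freeze the step distribution for $\ell$ steps by putting $R'_j=R_j+\sum_{l=1}^\ell(f+\psi_j)(X_{j+l})$. On $\{j<\tau\}$, let
$$Z_j=z^{j-n}e^{i\lambda R_j}\Phi(\delta_j),\qquad Z'_j=z^{j+\ell-n}e^{i\lambda R'_j}\Phi(\delta_j),$$
and let both be zero otherwise. Given $X_1,\dots,X_j$, the expectation of $Z_j'$ is $(z\varphi_j)^\ell Z_j$. By the choice of $\Phi$,
$$\Delta=\sum_{j\ge n}E(Z_j-Z'_j)=\sum_{j=n}^{n+\ell-1}EZ_j+\sum_{j\ge n}E(Z_{j+\ell}-Z'_j). \tag{16}$$
By (15), the first sum on the right is at most $C\varepsilon_n$ in modulus. For the second,
$$|Z_{j+\ell}-Z'_j|\le Cz^{j-n}\Big[1(j<\tau)|\varphi_{j+\ell}-\varphi_j|+\frac{|\lambda|}\ell|R_{j+\ell}-R'_j|+\frac{\varepsilon_n}\ell1(j<\tau\le j+\ell)\Big].$$

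The three terms in brackets are estimated in turn. On $\{j<\tau\}$ one has $1-|\varphi_j|\le2/\ell$. Lemmas 3.3 and 3.2(ii), with (14), bound the expectation of the first term by
$$C\Big[|\lambda|\eta(\ell)\frac{\ell^{1/2}}n+\Big(|\lambda|\eta(\ell)\frac{\ell^{3/4}}n\Big)^{4/3}+\ell^{-1/4}|\lambda|\eta(\ell)\frac{\ell^{3/4}}n\Big]\le\frac{C\eta(\ell)}n .$$
Next,
$$R_{j+\ell}-R_j'=\sum_{l=0}^{\ell-1}(\psi_{j+l}-\psi_j)(X_{j+l+1}).$$
The summands have conditional means $b_{j+l}-b_j$. Subtracting these and applying (6) and Lemma 3.2(ii) gives $E|R_{j+\ell}-R'_j|\le C\eta(\ell)\ell^{3/2}/n$. So the second term also has expectation at most $C\eta(\ell)/n$. The third terms sum over $j$ to at most $\varepsilon_n$.

Since $\sum_{j\ge n}z^{j-n}=Kn$, (16) yields
$$|\Delta(\lambda)|\le C(\varepsilon_n+\eta(\ell)).$$
Also $|1-z\varphi|^{-1}\le2\ell$. Splitting according to whether $\ell$ exceeds a fixed $\ell_0$, the integral in (13) is at most
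$$C\ell_0+C\Big(\varepsilon_n+\sup_{\ell>\ell_0}\eta(\ell)\Big)\gamma_N .$$
Here $g_N\to\infty$, $\gamma_N\le Cg_N$, and $\ell_0$ is arbitrary. This proves (13).

STEP 3. *Conclusion.* Suppose $|R_j|\to\infty$ almost surely. Fix $B\ge1$, and let $\tau$ be the first $j\ge n$ at which $|R_j|\le B$ or (7) fails. Then $P(\tau<\infty)\to0$. Define a measure on the line by
$$\Pi(A)=E\sum_{n\le j<\tau}z^{j-n}1(R_j\in A).$$
Summing the expected increments of $z^{j-n}e^{i\lambda R_j}$ up to $\tau$ gives
$$(1-z\varphi)\int e^{i\lambda y}\,\Pi(dy)=Ee^{i\lambda R_n}-E\big[z^{\tau-n}e^{i\lambda R_\tau};\ \tau<\infty\big]+z\Delta(\lambda).$$
Multiply by $e^{-i\lambda x}/(1-z\varphi)$ and integrate against $\mu$. By (11) and (13), uniformly in $x$,
$$\int k(y-x)\,\Pi(dy)=Ev_N(R_n-x)+o(g_N). \tag{17}$$

For large $N$, the right side is at most $Cg_N$, with $C$ independent of $B$. Since $k\ge\frac12$ on $[-1/\lambda_0,1/\lambda_0]$, every interval of length $2/\lambda_0$ has $\Pi$-measure at most $Cg_N$. But $\Pi$ vanishes on $[-B,B]$ and $k(y)\le C/y^2$, so
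$$\int k\,d\Pi\le Cg_N/B .$$
On the other hand, (12) and (17) give $\int k\,d\Pi\ge g_N/3$ for large $N$. For large $B$ this is a contradiction. □

**REMARKS.** The integral $g_M$ is the one in the Chung–Fuchs criterion. Step 2 replaces the independence of increments on which that criterion rests.

A degenerate U-statistic with $Eh^2<\infty$ is recurrent by Fatou's lemma, because $R_n$ is then bounded in $L^2$. Whether a moment of order $4/3$ suffices in the degenerate case is not settled here.

## 4. A transient U-statistic

The next theorem shows that the exponent in Theorem 3.1 is the best possible.

**THEOREM 4.1.** *For every $m\ge2$ there is a nondegenerate U-statistic of order $m$ with $Eh=0$ and $E|h|^p<\infty$ for all $1\le p<4/3$, such that*
$$\frac{n|U_n|}{\sqrt{n\log n}}\to\infty\quad a.s.$$

In the construction, the rarest type of observation seen so far places $nU_n$ near a coarse lattice. A quadratic term shifts that lattice away from the origin.

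**PROOF.** It suffices to treat $m=2$, since averaging a kernel over all pairs among $m$ arguments does not change its U-statistic.

Let an observation consist of a type in $\{0,1,2,\dots\}$ and an independent fair sign $\sigma$. Type $k\ge1$ has probability $q_k=e^{-k^2}$, and type 0 has the remaining probability. Let $e_k$ be the indicator of type $k$, and put $s_k=\sigma e_k$ and $a_k=(k!)^{14}q_k^{-1/2}$. Define
$$g(x,y)=\sum_{k\ge1}a_k\Big[s_k(x)\Big(1-\frac{e_{k+1}(y)}{q_{k+1}}\Big)+\frac{s_k(x)s_k(y)}{k^5q_k}\Big],$$
$$h(x,y)=\tfrac12\big[g(x,y)+g(y,x)+\sigma(x)+\sigma(y)\big].$$
For $p\ge1$, the $k$th term of $g$ has $L^p$ norm at most $\exp\{(\frac32-\frac2p)k^2+o(k^2)\}$. So $h\in L^p$ for $p<4/3$. Each term of $g$ integrates to zero in either variable. Hence $Eh=0$ and $f=\sigma$, and the statistic is nondegenerate.

Write $N_j=\sum_{i\le n}e_j(X_i)$, $D_j=\sum_{i\le n}s_j(X_i)$ and $t_j=(n-1)q_j$. Direct summation gives
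$$nU_n=\sum_{i\le n}\sigma(X_i)+\sum_{j\ge1}T_j,\qquad T_j=a_j\Big[D_j\Big(1-\frac{N_{j+1}}{t_{j+1}}\Big)+\frac{D_j^2-N_j}{j^5t_j}\Big]. \tag{18}$$

Let $L=\log n$. Almost surely, for all large $n$ and all $j\ge1$,
$$N_j\le2Lt_j,\qquad D_j^2\le6LN_j,\qquad|N_j-t_j|\le10L\sqrt{t_j}. \tag{19}$$
To see this, note first that by the Borel–Cantelli lemma only types with $j^2\le2L$ are present for large $n$. The maximal inequality for the reverse martingale $N_j/n$ gives
$$P(N_j>j^2t_j\text{ for some }n\ge2)\le2/j^2 .$$
The first bound follows, using the strong law for the finitely many exceptional $j$. By Hoeffding's inequality, the second fails with probability at most $2n^{-3}$ for each $j$. The third follows from the first when $t_j<1$. When $t_j\ge1$, Bernstein's inequality bounds its failure probability by $2n^{-3}$. Only $O(\sqrt L)$ indices are involved in these last two estimates, so the Borel–Cantelli lemma proves (19).

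Let $k$ be the largest type present at time $n$. Then $k\to\infty$, and $T_j=0$ for $j>k$. Since $N_{k+1}=0$, (19) gives $t_{k+1}\le100L^2$. For large $n$ it follows that
$$L\le2k^2,\qquad n\le Ck^4/q_{k+1},\qquad|D_j^2-N_j|/t_j\le48k^4\quad\text{for all }j. \tag{20}$$

If $D_k\ne0$, then $|T_k|\ge a_k(1-48/k)$. If $D_k=0$, then $|T_k|=a_kk^{-5}N_k/t_k$. Here $N_k\ge1$, and $N_k\ge t_k/2$ whenever $t_k\ge400L^2$, so $N_k/t_k\ge1/(400L^2)$. In both cases,
$$|T_k|\ge ck^{-9}a_k. \tag{21}$$

For $j<k$, (19) and (20) give
$$|T_j|\le Ck^4a_j(q_j/q_{j+1})^{1/2}\le Ck^4(j!)^{14}q_k^{-1/2}.$$
Therefore $\sum_{j<k}|T_j|\le Ck^{-10}a_k$. Finally, $\sum_{i\le n}\sigma(X_i)=O(\sqrt{nL})$ almost surely, and by (20),
$$\sqrt{nL}\le Ck^3e^kq_k^{-1/2}=o(k^{-10}a_k).$$
By (21), $T_k$ dominates both $\sqrt{nL}$ and the sum of the other terms in (18). □

**REMARK.** By Theorem 2.1, this statistic converges to zero and changes sign infinitely often. From some time on, every change of sign is a jump across the whole interval $|u|\le\sqrt{(\log n)/n}$. The average of a centered random walk cannot behave in this way.
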